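# The Price of Optional Stopping for Decomposable Probability-of-Success Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Famine of Forte limits the proportion of problems on which a search reaches success level $q$ to $p/q$, where $p$ is the chance level. We determine how far this bound extends, for the weighted metrics of Sam et al., when an algorithm can recognize targets and choose when to stop. The answer depends on the weak-$\ell^1$ norm $W$ of the largest weights that the queries can receive. For deterministic algorithms the bound must be multiplied by at least $W$. The optimal factor is $W+O(1)$ for every single-peaked weighting. In the worst case it is asymptotically $W\ln r$ for $r$ peaks, and $W\ln\ln n$ for arbitrary weightings on $n$ elements. Our method also characterizes the single-peaked summability methods that obey the strong law of large numbers for all integrable variables. A counterexample shows that this characterization fails once a superlevel set may consist of two intervals.

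## 1 INTRODUCTION

A success metric for search must decide how much each query counts. Sam et al. (2020) allow any distribution of weight over the queries, and let it depend on the length of the run. They prove that the Famine of Forte holds for all such metrics, with the same constant. In that theorem every target is paired with every information resource, so the resource says nothing about the target. It is natural to ask for the same bound in the classical No Free Lunch setting, where evaluating an element may reveal whether it is a target. With a fixed number of queries the extension is immediate. With a variable number, the algorithm chooses its weights after seeing where its successes fell.

We measure the value of this choice. We construct algorithms and weightings that force the bound to deteriorate, and prove matching upper bounds. The per-query metric and the final-query metric, which satisfy identical theorems in the original setting, lie at opposite extremes here.

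## 2 RELATED WORK

Wolpert and Macready (1997) showed that non-revisiting algorithms with a fixed budget have the same average performance. Schumacher et al. (2001) extended this to every class closed under permutation. Montañez (2017) bounded the proportion of favorable problems under the per-query metric, and Sam et al. (2020) generalized his bound to decomposable metrics. Sharpening their bound for a fixed resource is a tail problem for one linear form. Its limit for fixed target size was solved by Chi et al. (2026).

Chow and Robbins (1965) studied how optional stopping inflates an ordinary average. For such averages, Doob's maximal inequality controls the tail with constant one (Doob, 1953). For arbitrary nonnegative linear forms in a random set, Park and Pham (2024) describe large values of the supremum, up to constants, through the existence of small covers.

Jamison et al. (1965) considered averages $\sum_{i\le N}w_iX_i/\sum_{i\le N}w_i$ with positive weights of divergent sum. They proved that the strong law holds for all integrable i.i.d. sequences exactly when $\#\{i:w_1+\dots+w_i\le sw_i\}=O(s)$. Exact moment conditions were later found for Euler and Borel means (Chow, 1973), for Cesàro means (Lai, 1974; Déniel and Derriennic, 1988), and for further families with product or convolution structure (Jajte, 2003; Bingham and Gashi, 2017). The sufficient condition of Pruitt (1966) applies to unstructured arrays, but requires at least two moments when the array is triangular.

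### 2.1 Distinctions from Prior Work

Our bounds concern a maximum over many weight vectors. They are expressed through one explicit statistic and have sharp leading constants. Our strong law has the form of the Jamison–Orey–Pruitt criterion, but assumes no relation between different rows of weights. It only limits the number of peaks in each row. To our knowledge, both sets of results are new.

Several ingredients are borrowed. Lemma 4.4 begins with a rising-sun argument in the style of F. Riesz. The depth used there is a two-sided version of the height process of a random walk (Le Gall and Le Jan, 1998). Adding weak-type estimates at logarithmic cost goes back to Stein and Weiss (1969), and the necessity half of our strong law uses standard symmetrization.

## 3 BACKGROUND

### 3.1 The Search Framework

Let $\Omega$ have $n$ elements, and write $[n]=\{1,\dots,n\}$. A problem is a pair $(t,f)$, where $t\subseteq\Omega$ is a target of size $k\ge1$ and the information resource $f$ is a function on $\Omega$. Put $p=k/n$. A *class* $R$ is a finite nonempty set of problems with a common $k$, closed under permuting $\Omega$ in $t$ and $f$ simultaneously. All our examples use the *membership class*, in which $f$ is the indicator of $t$.

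At step $i$, an algorithm forms a distribution $P_i$ on the unqueried elements, draws $\omega_i$ from it, observes $f(\omega_i)$, and decides whether to stop. It has no other access to the problem. We exclude revisits because an algorithm could otherwise repeat one success indefinitely. Let $N\in[n]$ be the length of the run.

An algorithm is *deterministic* if each $P_i$ is a point mass and all decisions are functions of the history. As in Montañez (2017), a randomized algorithm may also use internal randomness.

### 3.2 General Probability of Success

A *weighting* $\alpha$ assigns to each $N\in[n]$ a probability vector $\alpha_N$ on $[N]$, which we call a row and extend by zeros. The associated metric of Sam et al. (2020) is
$$q_\alpha(t,f)=\mathbb E\Big[\sum_{i=1}^{N}\alpha_{N,i}P_i(t)\ \Big|\ f\Big].$$
Uniform rows give the per-query metric, and $\alpha_{N,N}=1$ gives the final-query metric.

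## 4 PRELIMINARIES

We now define the quantities that our theorems compare and state three lemmata. All proofs appear in the Appendix.

### 4.1 Famine Constants and Envelopes

**Definition 4.1.** The *famine constant* $K(\alpha)$ is the least $K$ such that
$$\frac{|\{(t,f)\in R:q_\alpha(t,f)\ge q\}|}{|R|}\le K\,\frac pq$$
for all classes $R$, all $q\in(0,1]$ and all deterministic algorithms. Allowing randomized algorithms defines $K_{\rm rand}(\alpha)$.

**Definition 4.2.** The *envelope* of $\alpha$ is $\beta_i=\sup_N\alpha_{N,i}$, and
$$W(\alpha)=\sup_{u>0}\ u\cdot\#\{i:\beta_i\ge u\}.$$
A sequence is *unimodal* if it is first nondecreasing and then nonincreasing, where either part may be empty. A weighting has *at most $r$ peaks* if each row can be cut into at most $r$ consecutive unimodal pieces.

Since $\beta_1=1$, we always have $W\ge1$. For the next lemma, continue a stopped run in a fixed order until $\Omega$ is exhausted. Set $X_i=\mathbf 1\{\omega_i\in t\}$, and call $i$ a *hit* if $X_i=1$.

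**Lemma 4.3 (Uniformity of Hits).** *For any algorithm and a uniformly random problem from any class, the hits form a uniformly random $k$-subset of $[n]$.*

For a fixed budget, $q_\alpha$ therefore has mean $p$, and Markov's inequality gives the original bound $p/q$. For a deterministic algorithm with any stopping rule,
$$q_\alpha(t,f)\le M:=\max_N\sum_i\alpha_{N,i}X_i. \tag{4.1}$$

### 4.2 Depth

Fix $\theta>0$ and a nonnegative sequence $x$. An index $j<i$ *covers* $i$ if $x$ has average greater than $\theta$ on every interval $[j,l]$ with $j\le l<i$. Symmetrically, $j>i$ covers $i$ if this holds on every $[l,j]$ with $i<l\le j$. The *depth* $D_i$ is the number of indices covering $i$. It depends neither on $x_i$ nor on any weights.

**Lemma 4.4 (Chain Decomposition).** *Let $v$ be nonnegative and unimodal on a finite interval $I$. There is a set $A\subseteq I$ such that:*

1. $\sum_{i\in I}v_ix_i\le2\theta\sum_{i\in I}v_i+\sum_{i\in A}v_ix_i$.
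2. *$A$ can be listed as $i_0,i_1,\dots$ with $x_{i_d}>2\theta$ and $D_{i_d}\ge d$.*
3. *If $A$ is nonempty, it lies in an interval on which $x$ has average greater than $2\theta$.*

Call $X$ a *sample with mean $p$* if it is nonnegative and is either i.i.d. with mean $p$ or a uniformly random ordering of a finite list with average $p$.

**Lemma 4.5 (Rarity of Deep Indices).** *Let $X$ be a sample with mean $p\le\theta$. On the event $X_i>\theta$,*
$$\Pr(D_i\ge d\mid X_i)\le(2p/\theta)^d\qquad(d\ge0).$$

Thus a unimodal row can profit from many large entries only by using deep ones, and deep entries are exponentially rare.

## 5 RESULTS

### 5.1 A Free Lunch from Stopping

We begin with a lower bound that applies to every weighting.

**Theorem 5.1 (Free Lunch from Stopping).** *For every $\alpha$,*
$$K(\alpha)\ge W(\alpha)\qquad\text{and}\qquad K_{\rm rand}(\alpha)=\sum_{i=1}^n\beta_i.$$

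This settles the randomized case. Both lower bounds use one-element targets. The remaining question is whether larger targets let a deterministic algorithm do better by combining several hits.

### 5.2 Famine of Forte for Single-Peaked Weightings

For moving windows, discounted averages and all other single-peaked weightings, combining hits is worth only an additive constant.

**Theorem 5.2 (Famine of Forte Under Optional Stopping).** *If every row of $\alpha$ is unimodal, then*
$$W(\alpha)\le K(\alpha)\le W(\alpha)+400.$$

Together with Theorem 5.1 and Doob's inequality, this gives the following values, where $m$ is a fixed integer.

| Queries averaged | $K$ | $K_{\rm rand}$ |
|---|---|---|
| all $N$ | $1$ | $\sim\ln n$ |
| last $\lceil N/m\rceil$ | $m+O(1)$ | $\sim m\ln n$ |
| last $\lceil\sqrt N\rceil$ | $\sqrt n+O(1)$ | $\sim2\sqrt n$ |
| final query only | $n$ | $n$ |

We have not optimized the number 400, but it cannot be replaced by zero. Take $n=4$, three uniform rows, and $\alpha_4=(0,\frac12,\frac14,\frac14)$, so that $W=1$. With $k=2$, stop if the first query is a hit and otherwise run to the end. Five of the six targets score at least $q=3/4$, whereas $p/q=2/3$. Hence $K\ge5/4$.

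### 5.3 The Price of Many Peaks

Several peaks allow a row to reward widely separated hits. The resulting loss is logarithmic in their number.

**Theorem 5.3 (Price of Many Peaks).** *Let $r\ge3$. If $\alpha$ has at most $r$ peaks, then*
$$K(\alpha)\le W(\alpha)\big(\ln r+O(\sqrt{\ln r})\big).$$
*Conversely, for every $w\ge1$ and $n\ge(r\lceil wr\rceil+1)^{r+1}$, some weighting with at most $r$ peaks has $\beta_i\le w/i$ for all $i$, and*
$$K(\alpha)\ge w\big(\ln r-O(\sqrt{\ln r})\big).$$
*The implied constants are absolute.*

The example has $W\le w$, so the leading constant is sharp. The upper bound is proved for every sample, and therefore also covers nonnegative rewards in place of target membership.

### 5.4 Arbitrary Weightings

Since a row can have on the order of $n$ peaks, one might expect a worst-case loss of $\ln n$. However, the algorithm has only $n$ rows to choose from, and the true loss is much smaller.

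**Theorem 5.4 (Double-Logarithmic Famine).** *As $n\to\infty$,*
$$\sup_\alpha\frac{K(\alpha)}{W(\alpha)}=(1+o(1))\ln\ln n,$$
*where $\alpha$ ranges over all weightings on $n$ elements. The lower bound holds even with $\beta_i\le1/i$ for all $i$.*

Thus $W$ determines the famine constant of every weighting within a double-logarithmic factor. Still, a weighting whose envelope never exceeds that of the per-query metric can have an arbitrarily large famine constant.

### 5.5 Long-Run Futility of Blind Search

We next ask when the score of a blind search converges to the chance level. A *summability method* here is an infinite nonnegative array $(\alpha_{N,i})$ whose rows sum to one and whose columns tend to zero. Rows may have infinite support. Put
$$\nu(s)=\#\{i:s\beta_i\ge1\}.$$
We say that the *strong law holds* for an integrable i.i.d. sequence if $\sum_i\alpha_{N,i}X_i\to\mathbb EX_1$ almost surely.

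**Theorem 5.5 (Strong Law for Boundedly Many Peaks).** *Let $\alpha$ be a summability method with at most $r$ peaks, for some finite $r$.*

1. *For $\gamma\ge1$, the strong law holds for all i.i.d. sequences with $\mathbb E|X_1|^\gamma<\infty$ if and only if $\sup_{s\ge1}\nu(s)/s^\gamma<\infty$. In particular, it holds for all integrable sequences if and only if $W(\alpha)<\infty$.*
2. *Suppose $\nu$ is finite and $\nu(2s)=O(\nu(s))$ as $s\to\infty$. Then the strong law holds for a given integrable i.i.d. sequence if and only if $\mathbb E\,\nu(|X_1|)<\infty$.*

Several classical moment conditions can now be read from the envelope. Euler means have $\beta_i\asymp i^{-1/2}$ and need two moments. Cesàro means of order $\kappa\in(0,1)$ have $\beta_i\asymp i^{-\kappa}$ and need $1/\kappa$ moments.

### 5.6 Failure for Two Intervals

A row is unimodal exactly when each of its superlevel sets is an interval. Allowing one extra point in those sets destroys the previous theorem.

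**Theorem 5.6 (Failure for Two Intervals).** *There is a triangular summability method with $\beta_i\le1/i$, in which every set $\{i:\alpha_{N,i}\ge u\}$ with $u>0$ is an initial segment together with at most one further point, such that*
$$\limsup_{N\to\infty}\sum_i\alpha_{N,i}X_i=\infty\quad\text{almost surely}$$
*for some nonnegative integrable i.i.d. sequence.*

The proof of Theorem 5.5 must therefore use more than the size of the envelope and a bound on the VC dimension of the superlevel sets.

## 6 CONCLUSION

Decomposability gives all weightings the same famine bound when the information resource is unrelated to the target. Once an algorithm can recognize its successes and choose when to stop, the bound depends on the envelope of the weights. Its $\ell^1$ norm is the exact constant for randomized algorithms. For deterministic algorithms, its weak-$\ell^1$ norm gives the constant up to an additive term for single-peaked weightings, and up to a sharp factor of $\ln\ln n$ in general.

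For the final-query metric, which Sam et al. proposed with transfer learning in mind, the extended bound is vacuous. Averaging over a fixed final fraction of the run restores a bound for deterministic search that does not depend on the size of the space.

## 7 Appendix

We use two standard inequalities.

- **Doob.** For a nonnegative exchangeable sequence with mean $\mu$, the probability that some initial average reaches $\theta$ is at most $\mu/\theta$. This is the maximal inequality for the reverse martingale of averages.
- **Hoeffding.** A sum of $m$ independent $[0,1]$-valued variables deviates from its mean by at least $z$ with probability at most $2e^{-2z^2/m}$.

For a uniformly random $k$-subset of $[n]$, any $h$ specified indices are all hits with probability at most $p^h$. In particular, distinct hit indicators have nonpositive covariance.

Our constructions use *padding*. Suppose $v\ge0$ is supported in $[N]$ and has sum at most one. By continuity, there is $c\in[0,1/N]$ for which $(\max\{v_i,c\})_{i\le N}$ sums to one. This operation preserves any bound $v_i\le w/i$ with $w\ge1$.

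### 7.1 Lemmata

**Proof of Lemma 4.3.** Label each $\omega$ by $(\mathbf 1\{\omega\in t\},f(\omega))$ and condition on the multiset of labels. By permutation invariance, the labels are arranged uniformly at random. Given the algorithm's random seed and the labels already queried, the remaining labels are still uniformly arranged. Each query therefore draws uniformly from those that remain. ∎

**Proof of Lemma 4.4.** Split $I$ between $c$ and $c+1$, so that $v$ is nondecreasing on the left part and nonincreasing on the right part. Let $A^-$ consist of the $j$ in the left part for which every $[j,l]$ with $j\le l\le c$ has average greater than $2\theta$. Define $A^+$ symmetrically in the right part, and put $A=A^-\cup A^+$.

For (1), scan the left part from left to right, accounting for the terms $v_j(x_j-2\theta)$. If the current index $j$ is in $A^-$, bound its term by $v_jx_j$ and move to $j+1$. Otherwise, take the least $l\in[j,c]$ with $\sum_{i=j}^l(x_i-2\theta)\le0$. Every nonempty proper prefix of this block has positive sum, so every suffix has nonpositive sum. On the block, $v$ is a nonnegative combination of indicators of suffixes. The block thus contributes at most zero, and we move to $l+1$. The right part is symmetric.

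For (2), the definition of $A$ gives $x_i>2\theta$ on $A$. List $A$ by nonincreasing distance from $c+\frac12$. It suffices to show that $j$ covers $i$ whenever $j$ precedes $i$. By symmetry assume $j\in A^-$. If $i\in A^-$, the claim is immediate. If $i\in A^+$, then $i-c\le c-j+1$. The intervals $[j,l]$ with $l\le c$ have average greater than $2\theta$. Those with $c<l<i$ contain $[j,c]$ and are at most twice as long, so their averages exceed $\theta$.

For (3), take the union of $[\min A^-,c]$ and $[c+1,\max A^+]$, omitting a part if the corresponding set is empty. ∎

**Proof of Lemma 4.5.** Put $S_0=0$ and $S_m=\sum_{l=1}^m(X_{i-l}-\theta)$. The index $i-m$ covers $i$ exactly when $S_m$ is a *record*, meaning that $S_m>S_{m'}$ for all $0\le m'<m$. The same holds for the walk to the right of $i$.

Fix $a,b\ge0$ with $a+b=d$, and condition on a value $X_i>\theta$. Reveal entries to the left until the $a$th record, and then to the right until the $b$th record. At the start and at each record, the revealed entries, including $X_i$, have average greater than $\theta\ge p$. For either kind of sample, the unrevealed entries are then conditionally exchangeable with mean at most $p$.

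A further record requires an initial average of new entries to exceed $\theta$. By Doob's inequality, this has conditional probability at most $p/\theta$. All $d$ records thus occur with probability at most $(p/\theta)^d$. Summing over the $d+1\le2^d$ choices of $(a,b)$ finishes the proof. ∎

### 7.2 Proofs of Theorems

**Proof of Theorem 5.1.** Use the membership class with $k=1$, and query $\Omega$ in a fixed order. If the hit occurs at step $i$, continue to a length $N\ge i$ with $\alpha_{N,i}=\beta_i$. The score is $\beta_i$, so the proportion of problems scoring at least $q$ is $p\cdot\#\{i:\beta_i\ge q\}$. This gives $K\ge W$.

If the order is instead chosen uniformly at random using internal randomness, every problem has score $p\sum_i\beta_i$. Taking this value as $q$ gives $K_{\rm rand}\ge\sum_i\beta_i$.

Conversely, the event $N\ge i$ is decided before $\omega_i$ is drawn. For any algorithm and problem, therefore,
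$$q_\alpha(t,f)\le\sum_i\beta_i\,\mathbb E[\mathbf 1\{N\ge i\}P_i(t)]=\sum_i\beta_i\Pr(N\ge i,\ \omega_i\in t).$$
By Lemma 4.3, its average over a class is at most $p\sum_i\beta_i$. Apply Markov's inequality. ∎

**Proof of Theorem 5.2.** Only the upper bound remains. Put
$$V=W+200,\qquad\theta=\frac{50q}{V},\qquad q'=q-2\theta,\qquad y=\frac{Vp}{q'}.$$
We show that $\Pr(M\ge q)\le y$. By (4.1) this suffices, since
$$y=\frac{V^2}{V-100}\cdot\frac pq\le(W+400)\frac pq.$$
We may assume $y<1$. If $k=1$, then $M=\beta_i$ for the unique hit $i$, and the claim follows from the definition of $W$. Assume $k\ge2$.

If $M\ge q$, Lemma 4.4 gives a set $A$ of hits with $\sum_{i\in A}\beta_i\ge q'$. It lies in an interval that contains $h\ge|A|$ hits and has length less than $h/(2\theta)$. Hence, for some $h\ge1$, the following event $E_h$ occurs: some hit $i$ has $\beta_i\ge q'/h$, and at least $h-1$ other hits lie within distance $h/(2\theta)$ of it.

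*The case $h=1$.* Let $m=\lfloor V/q'\rfloor\ge200$. Since $z:=mp\le y<1$, we have $m<n$. Enlarge $\{i:\beta_i\ge q'\}$ to a set of size $m$, let $Z$ count its hits, and put $\sigma_j=\mathbb E\binom Zj$. Then $\sigma_1=z$, and
$$\sigma_2=\binom m2\frac{k(k-1)}{n(n-1)}\ge\frac{z^2}{4}\Big(1-\frac1m\Big),\qquad\sigma_3=\sigma_2\frac{(m-2)(k-2)}{3(n-2)}\le\frac{\sigma_2}3.$$
Bonferroni's inequality gives
$$\Pr(E_1)\le\sigma_1-\sigma_2+\sigma_3\le z-\frac{z^2}8\le y-\frac{y^2}8.$$

*The case $h\ge2$.* There are at most $Vh/q'$ choices of $i$, each with at most $h/\theta$ other indices in range. Using $h^{h-1}/(h-1)!\le e^{h-1}$ and $p/\theta\le y/50$,
$$\Pr(E_h)\le\frac{Vh}{q'}\cdot\frac{(h/\theta)^{h-1}}{(h-1)!}\,p^h\le yh\Big(\frac{ey}{50}\Big)^{h-1}.$$
Consequently,
$$\sum_{h\ge2}\Pr(E_h)\le y^2\big[(1-e/50)^{-2}-1\big]<\frac{y^2}8.$$
Adding the two cases proves the claim. ∎

**Proof of Theorem 5.3.** *Upper bound.* Let $X$ be any sample with mean $p>0$. Its coordinates have a common distribution, so for $u>0$,
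$$\sum_i\Pr(\beta_iX_i\ge u)=\mathbb E\,\#\{i:\beta_iX_1\ge u\}\le\frac{Wp}u. \tag{7.1}$$
Fix $\rho\in(0,1)$ and $h>0$, and let $\theta=2p/\rho$. For $q>2\theta$, put
$$a=\frac{q-2\theta}{1+h},\qquad s=ha,\qquad u_d=\frac{a}{2^{d+1}r}.$$
Apply Lemma 4.4 to each unimodal piece of a row. For the element $i=i_d$ of a chain, use $\beta_iX_i\le u_d+(\beta_iX_i-u_d)_+$. The chains are disjoint and $r\sum_{d\ge0}u_d=a$, so
$$M\le2\theta+a+\sum_{i,d}(\beta_iX_i-u_d)_+\mathbf 1\{X_i>\theta,\ D_i\ge d\}.$$
If $M\ge q$, the last sum is at least $s$. This remains true after each term is capped at $s$. Markov's inequality, Lemma 4.5 and (7.1) give
$$\Pr(M\ge q)\le\frac1s\sum_{d\ge0}\rho^d\int_{u_d}^{u_d+s}\frac{Wp}{u}\,du=\frac{Wp}s\sum_{d\ge0}\rho^d\ln(1+2^{d+1}rh).$$
Now use $q=2\theta+(1+1/h)s$ and $\ln(1+2^{d+1}rh)\le\ln(1+2rh)+d\ln2$ to obtain
$$\frac qp\Pr(M\ge q)\le\frac4\rho+W\Big(1+\frac1h\Big)\Big[\frac{\ln(1+2rh)}{1-\rho}+\frac{\rho\ln2}{(1-\rho)^2}\Big].$$
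This also holds trivially when $q\le2\theta$. Take $h=\ln r$ and $\rho=(\ln r)^{-1/2}$, and recall that $W\ge1$.

*Lower bound.* Put $B=r\lceil wr\rceil$ and $L=\lfloor n/(B+1)\rfloor\ge(B+1)^r$. For each integer $b$ with $B/r<b\le B$, call $((b-1)L,bL]$ a block, and set $v_i=w/(bL)$ on it. Set $v_i=0$ elsewhere. Then $v_i\le w/i$, and any $r$ blocks have total weight at most $wr^2/B\le1$.

There are at most $(B+1)^r\le n-BL$ sets $G$ of at most $r$ blocks. Give each a distinct run length $N_G\in(BL,n]$. Define row $N_G$ by restricting $v$ to the blocks in $G$ and padding. Make all other rows uniform. This weighting has at most $r$ peaks and satisfies $\beta_i\le w/i$.

Use the membership class with $k=r$. The algorithm queries in a fixed order. After $BL$ steps it knows the set $G$ of blocks containing hits, and it continues to step $N_G$. Its score is at least $Z=\sum_iv_iX_i$. Since $n<(B+1)(L+1)\le2BL$,
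$$\mathbb EZ=pw\sum_{B/r<b\le B}\frac1b\ge pw\ln\frac r2,\qquad\operatorname{Var}Z\le p\sum_iv_i^2\le\frac{pw^2r}{BL}\le2p^2w^2.$$
By Chebyshev's inequality, the score is at least $q=pw(\ln(r/2)-\sqrt{\ln r})$ on at least a proportion $1-2/\ln r$ of the problems. For large $r$ this $q$ is positive, and it is at most one because some score reaches it. Thus
$$K\ge w\big(\ln(r/2)-\sqrt{\ln r}\big)\Big(1-\frac2{\ln r}\Big).$$
Bounded values of $r$ are covered by the implied constant. ∎

**Proof of Theorem 5.4.** Write $\lambda=\ln\ln n$, and assume $n$ is large. For the lower bound, apply Theorem 5.3 with $w=1$ and $r=\lfloor\ln n/(3\lambda)\rfloor$. Then $(r^2+1)^{r+1}\le n$ and $\ln r\sim\lambda$.

For the upper bound, fix $q\in(0,1]$ and put $u=q/(\lambda\ln n)$. Define
$$Y_N=\sum_{i:\beta_i<u}\alpha_{N,i}X_i,\qquad Z=\sum_{i:\beta_i\ge u}\beta_iX_i,$$
so that $M\le Z+\max_NY_N$. Expand $e^{Y_N/u}$ as a product of the factors $1+(e^{\alpha_{N,i}/u}-1)X_i$. The bound $p^h$ on $h$ joint hits, together with $e^x-1\le2x$ on $[0,1]$, gives
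$$\mathbb Ee^{Y_N/u}\le\prod_{i:\beta_i<u}\big(1+p(e^{\alpha_{N,i}/u}-1)\big)\le e^{2p/u}.$$
Markov's inequality and a union bound over the $n$ rows now yield
$$\Pr\Big(\max_NY_N\ge2p+\frac{2q}\lambda\Big)\le n\cdot n^{-2}\le p.$$

Put $s=q(1-2/\lambda)-2p$. If $s>0$, cap each term of $Z$ at $q$ and apply Markov's inequality:
$$s\Pr(Z\ge s)\le p\sum_{i:\beta_i\ge u}\min\{\beta_i,q\}\le p\Big(W+\int_u^q\frac Wv\,dv\Big)=Wp(1+\lambda+\ln\lambda).$$
Since $\Pr(M\ge q)\le p+\Pr(Z\ge s)$ and $s\le1$, we conclude that
$$q(1-2/\lambda)\Pr(M\ge q)\le3p+Wp(1+\lambda+\ln\lambda).$$
This is also true when $s\le0$. Hence $K\le W(\lambda+\ln\lambda+O(1))$. ∎

**Proof of Theorem 5.5.** Every row sum converges absolutely almost surely, because $X_1$ is integrable.

*Sufficiency.* In both parts there are a nondecreasing finite function $g\ge\nu$ and a constant $\Lambda\ge2$ such that
$$g(2s)\le\Lambda g(s)\quad(s\ge0),\qquad\mathbb Eg(|X_1|)<\infty.$$
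Take $g(s)=1+Cs^\gamma$ in part 1 and $g=1+\nu$ in part 2. The set $E_u=\{i:\beta_i\ge u\}$ then has size at most polynomial in $1/u$. Because these sets are finite and the columns tend to zero, $m_N:=\max_i\alpha_{N,i}\to0$. Fix $\delta>0$.

First suppose $X_1\in[0,1]$, with mean $\mu$. Let $H(u)$ be the maximum of $|\sum_{i\in I}(X_i-\mu)|-\delta|I|$ over intervals $I\subseteq E_u$, including the empty one. Hoeffding's inequality and $(\delta|I|+z)^2\ge4\delta|I|z$ give
$$\Pr(H(u)>z)\le2|E_u|^2e^{-8\delta z}\qquad(z\ge0).$$
Thus $\mathbb EH(u)=O(1+\ln(1/u))$, and $\int_0^1H(u)\,du<\infty$ almost surely. The set $\{i:\alpha_{N,i}\ge u\}$ is a disjoint union of at most $r$ intervals contained in $E_u$. Integrating over $u$,
$$\Big|\sum_i\alpha_{N,i}(X_i-\mu)\Big|\le\delta+r\int_0^{m_N}H(u)\,du\longrightarrow\delta.$$
As $\delta$ is arbitrary, rescaling proves the strong law for all bounded variables.

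In general, let $Y_i=|X_i|\mathbf 1\{|X_i|>b\}$, and compute depths for $Y$ with $\theta=\delta$. Take $b$ large enough that $\rho:=2\mathbb EY_1/\delta\le1/(2\Lambda)$, and put $u_d=\delta/(2^{d+1}r)$. Apply Lemma 4.4 to the unimodal pieces of each finite truncation of each row. It shows that $\sup_N\sum_i\alpha_{N,i}Y_i\le3\delta$ unless some pair $(i,d)$ satisfies
$$Y_i>\theta,\qquad D_i\ge d,\qquad\beta_iY_i\ge u_d.$$
By Lemma 4.5, such a pair exists with probability at most
$$\sum_{d\ge0}\rho^d\,\mathbb E\,\nu(Y_1/u_d)\le C'\sum_{d\ge0}(\rho\Lambda)^d\ \mathbb E\big[g(|X_1|)\mathbf 1\{|X_1|>b\}\big],$$
where $C'$ depends only on $r$, $\delta$ and $\Lambda$. This tends to zero as $b\to\infty$.

The bounded case applies to $X_i\mathbf 1\{|X_i|\le b\}$, and $\mathbb EY_1\le\delta$. Letting $b\to\infty$ therefore gives
$$\limsup_N\Big|\sum_i\alpha_{N,i}X_i-\mathbb EX_1\Big|\le4\delta\quad\text{almost surely}.$$
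Now let $\delta\to0$.

*Necessity.* Suppose the strong law holds for $X$. Let $X'$ be an independent copy, and put $Z_i=X_i-X_i'$. Then $Q=\sup_N|\sum_i\alpha_{N,i}Z_i|$ is almost surely finite. Choose $u>0$ with $\Pr(Q>u)<1/2$.

On the event that $i$ is the first index with $\beta_i|Z_i|>u$, reversing the sign of $Z_i$ changes some row sum by more than $2u$. At least one of the two signs therefore gives $Q>u$. The reversal preserves both the event and the distribution, so
$$\Pr\big(\sup_i\beta_i|Z_i|>u\big)\le2\Pr(Q>u)<1.$$
The second Borel–Cantelli lemma gives $\sum_i\Pr(\beta_i|Z_i|>u)<\infty$, and hence $\mathbb E\,\nu(|Z_1|/(2u))<\infty$. By Fubini's theorem, $\mathbb E\,\nu(|X_1-c|/(2u))<\infty$ for some real $c$. Consequently,
$$\mathbb E\big[\nu(|X_1|/(4u))\,\mathbf 1\{|X_1|\ge2|c|\}\big]<\infty. \tag{7.2}$$

In part 2, finiteness and doubling of $\nu$ turn (7.2) into $\mathbb E\,\nu(|X_1|)<\infty$. In part 1, suppose the supremum is infinite, and choose $s_j\ge1$ with $\nu(s_j)\ge(8^js_j)^\gamma$ for each $j\ge1$. Give $X_1$ mass $(8^js_j)^{-\gamma}$ at $2^js_j$, and put the remaining mass at zero. Then $\mathbb EX_1^\gamma=\sum_j4^{-j\gamma}<\infty$. For any $u$ and $c$, every large $j$ contributes at least one to (7.2), so the strong law fails. ∎

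**Proof of Theorem 5.6.** *The weights.* Call a nonempty finite set $F=\{i_1<\dots<i_m\}$ of positive integers *sparse* if
$$\sum_{l\le m}\frac1{i_l}+\sum_{l<m}\frac{i_l}{i_{l+1}}\le1.$$
Put $i_0=0$ and $i_{m+1}=\infty$. For $1\le l\le m$, let $v^F$ equal $1/i_l$ at $i_l$ and $1/i_{l+1}$ on the open interval $(i_{l-1},i_l)$. Let it vanish beyond $i_m$. This vector has sum at most one, has maximum $1/i_1$, and satisfies $v_i^F\le1/i$. For $1/i_{l+1}<u\le1/i_l$,
$$\{i:v_i^F\ge u\}=[i_{l-1}]\cup\{i_l\}.$$
Padding to length $N$ adds only $[N]$ as a possible superlevel set.

*The variables.* Choose $X_1\ge0$ with
$$\Pr(X_1>x)=\frac1{x\ln x\,(\ln\ln x)^2}\qquad\text{for all large }x.$$
Then $X_1$ is integrable. Let $\eta_i=(\ln i)^{-1/4}$ and $G=\{i\ge3:X_i>i\eta_i\}$. We have $\Pr(i\in G)=O(i^{-1}(\ln i)^{-3/4})$. By independence,
$$\mathbb E\Big[\sum_{i\in G}\frac1i+\sum_{\substack{i,j\in G\\i<j}}\frac ij\Big]=O\Big(1+\sum_{j\ge3}\frac1{j(\ln j)^{3/2}}\Big)<\infty.$$
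Almost surely, then, every nonempty finite subset of a sufficiently distant tail of $G$ is sparse.

On the other hand, for large $i$,
$$\mathbb E\big[\min\{1,X_i/i\}\mathbf 1\{i\in G\}\big]\ge\int_{\eta_i}^1\Pr(X_1>iv)\,dv\ge\frac1{4i\ln i\,\ln\ln i}.$$
These means have divergent sum, and the variables are independent and lie in $[0,1]$. Hence $\sum_{i\in G}X_i/i=\infty$ almost surely.

*The array.* By these two facts, we can choose successive disjoint deterministic finite intervals $T_1,T_2,\dots$ such that, with probability at least $1-2^{-m}$, the set $G\cap T_m$ is sparse and
$$\sum_{i\in G\cap T_m}\frac{X_i}i\ge m.$$
For every sparse subset $F$ of every $T_m$, reserve a distinct row $N_F\ge\max F$ and fill it with the padding of $v^F$. Make all other rows uniform.

Only finitely many of these sets $F$ have their minimum below any given bound, so the row maxima tend to zero. The array is thus a triangular summability method with the required envelope and superlevel sets. By Borel–Cantelli, almost surely the row reserved for $G\cap T_m$ has weighted sum at least $m$ for all large $m$. ∎
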